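# Nearly Tight Inapproximability of Sliced Distributional Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional counterfactual explanation (DCE) is a sample that stays close to an observed one in sliced Wasserstein distance while its model outputs follow a target distribution. The solvers proposed for it have only local guarantees. We ask how far these can be improved for the empirical problem with $n$ points, where the dimension is part of the input. For every $\varepsilon>0$, approximating the optimal squared sliced distance within a factor $n^{1-\varepsilon}$ is NP-hard. This holds even when the model thresholds a single feature and the target is that every point be accepted. The exponent is optimal: for this target and any classifier with a closed acceptance region, moving each point to its nearest accepted point is within a factor $8n(1+\log n)^2$ of the optimum. The lower bound extends to a smooth model, to a linear model with a given target sample, and to the weighted objective with any fixed weight in $(0,1)$. The underlying gap persists, with probability at least $4/5$, when the distance is estimated from $n^{\varepsilon}$ or more random directions.

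## 1 Background

A counterfactual explanation (CE) tells one individual how to change an input so that a model decides differently. You et al. (2025) introduced a version for populations, called DCE. It edits a whole sample so that the model outputs approach a target, and it measures the size of the edit by the sliced Wasserstein distance. In their experiments, DCE typically stays closer to the observed distribution than instance-based and group-based CE do at comparable coverage.

**Motivation and Challenges.** Consider a lender who approves an applicant exactly when one score is nonnegative, and who asks for the most similar population in which everyone is approved. An obvious answer is to raise each negative score to zero. This is optimal for the ordinary Wasserstein distance. For the sliced distance it need not be, because edits to different applicants can compensate for each other in most projections. How large can the benefit of such coordination be, and how much of it can an efficient algorithm secure?

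Existing guarantees leave both questions open. Theorem 5.1 of You et al. (2025) states a rate for the gradient norm of a weighted objective. The later solver of Gu et al. (2026) guarantees that a step does not increase that objective. Known hardness results for CE do not settle the questions either, since every individual explanation in this example is trivial. Appendix A reviews related work.

A lower bound faces two obstacles. The counterfactual points are free to go anywhere in a half-space, so all the difficulty must be encoded in the observed sample. Moreover, a gap of nearly $n$ requires two visibly different samples whose typical projections agree almost to the resolution of a single point.

**Main Contribution.** We determine the approximation exponent of the lender's problem in unrestricted dimension. Coordination improves the squared sliced distance by a factor of at most $O(n\log^2 n)$, and an explicit example gains $n^{1-\varepsilon}$. Our main result is that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm comes within a factor $n^{1-\varepsilon}$ of the optimum on all inputs. Instance-wise CE therefore already has the best worst-case exponent. The lower bound also covers the weighted objective, at any fixed weight in $(0,1)$, for a model with Lipschitz gradient. Hence the stationarity guarantee for DCE cannot be upgraded to a polynomial-time guarantee of $n^{1-\varepsilon}$-approximate optimality, unless $\mathrm P=\mathrm{NP}$.

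## 2 Preliminaries and Problem Setup

We recall the two distances and then state the problem. Throughout, $d\ge2$, logarithms are natural, and probability measures have finite second moments. An *$n$-point measure* is uniform on $n$ points, with repetitions allowed. For a polynomial $q$, we write $\|q\|_1$ for the sum of the absolute values of its coefficients.

**Wasserstein and Sliced Wasserstein Distances.** Let $\mathcal W^2$ be the squared 2-Wasserstein distance on $\mathbb R$. Let $\theta\sharp\mu$ be the image of $\mu$ under $x\mapsto\theta\cdot x$. For a probability measure $\lambda$ on $\mathbb S^{d-1}$, put
$$\mathcal{SW}_\lambda^2(\mu,\nu)\triangleq\int\mathcal W^2(\theta\sharp\mu,\theta\sharp\nu)\,\mathrm d\lambda(\theta).$$
We omit $\lambda$ when it is the uniform measure $\sigma$. The Monte Carlo estimate corresponds to $\lambda=\sigma_N$, the empirical measure of $N$ independent uniform directions.

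**DCE Problem Formulation.** We are given a factual measure $\nu=\frac1n\sum_i\delta_{x'_i}$, a model $b:\mathbb R^d\to\mathbb R$, and a target distribution $y^*$. A counterfactual $\mu$ has input and output costs
$$Q_x(\mu)\triangleq\mathcal{SW}^2(\mu,\nu),\qquad Q_y(\mu)\triangleq\mathcal W^2(b\sharp\mu,y^*).$$
You et al. (2025) require $Q_x\le U_x$ and $Q_y\le U_y$ with statistical confidence. We treat the samples as the distributions of interest, so that only the optimization remains. Over $n$-point measures $\mu$, define
$$\mathrm{OPT}\triangleq\inf\{Q_x(\mu):Q_y(\mu)=0\},\tag{1}$$
$$\mathrm{OPT}_\eta\triangleq\inf\{(1-\eta)Q_x(\mu)+\eta Q_y(\mu)\}.\tag{2}$$
The objective in (2) is the weighted one that existing solvers minimize. Inputs are lists of points with rational coordinates.

**Three Simple Models.** Let $t$ denote the first coordinate of $x$, and let $t_-=\max\{-t,0\}$. Our lower bound holds for each of the following.

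- **(M1)** The threshold classifier $b(x)=\mathbf 1[t\ge0]$, with $y^*=\delta_1$.
- **(M2)** The model $b(x)=1-t_-^2$, which has a Lipschitz gradient, with $y^*=\delta_1$.
- **(M3)** The linear model $b(x)=t$, with $y^*$ an $n$-point measure on $[0,1]$ given in the input.

Without slicing, (1) is solved by clipping $t$ in (M1) and (M2), and by sorting in (M3). In all three cases,
$$Q_y(\mu)\ge\int\min\{1,t_-\}^4\,\mathrm d\mu.\tag{3}$$

## 3 Theoretical Foundations: What Slicing Detects

This section establishes three properties of the sliced distance. It detects points far from the accepted region, with a nearly linear loss. It detects moments of low degree, with a loss polynomial in $d$. It can miss almost everything else.

**Distance to the Accepted Region.** Let $A\subseteq\mathbb R^d$ be closed and nonempty. The *instance-wise counterfactual* $\mu^{\rm inst}$ replaces each $x'_i$ by a nearest point of $A$.

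**Theorem 3.1.** *For every $n$-point measure $\nu$ and every probability measure $\mu$ supported on $A$,*
$$\mathcal{SW}^2(\mu^{\rm inst},\nu)\le 8n(1+\log n)^2\,\mathcal{SW}^2(\mu,\nu).$$

The proof is in Appendix B. When $y^*=\delta_1$ and $A=\{b=1\}$, the theorem bounds the approximation ratio of instance-wise CE for (1), independently of the dimension and the model.

**Moments of Low Degree.** Call $\lambda$ *nondegenerate* if, for $1\le j\le5$ and every symmetric tensor $T$ of order $j$,
$$\int\langle T,\theta^{\otimes j}\rangle^2\,\mathrm d\lambda(\theta)\ge\frac{\|T\|_F^2}{4d^{\,j}}.\tag{4}$$

**Theorem 3.2.** *The following statements hold.*

1. *The measure $\sigma$ is nondegenerate, and $\sigma_N$ is nondegenerate with probability at least $1-9d^{10}/N$.*
2. *Let $\lambda$ be nondegenerate, let $\nu$ be supported in the unit ball, and suppose that $s=\mathcal{SW}_\lambda(\mu,\nu)\le1$. Then every polynomial $q$ of degree at most $5$ with $q(0)=0$ satisfies*
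$$\left|\int_{\|x\|\le4\sqrt d}q\,\mathrm d\mu-\int q\,\mathrm d\nu\right|\le4(4d)^5\|q\|_1\,s.$$

The proof is in Appendix C. The event in part 1 does not depend on $\mu$. Part 2 therefore applies even to a counterfactual that was optimized against the sampled directions.

**Moments of High Degree.** Differences in higher moments can be hidden by appending features that the model ignores. Let $\gamma_{K,L}$ be uniform on the grid $\{0,L,2L,\dots,(L-1)L\}^K$, which has $L^K$ points. For a probability measure $\alpha$, let $\widehat\alpha$ be the image of $\alpha\otimes\gamma_{K,L}$ under $x\mapsto x/L^3$.

**Theorem 3.3.** *For every integer $K\ge1$ there is a constant $C_K$ with the following property. Let $\alpha,\beta$ be finitely supported probability measures in the centered ball of radius $M\ge1$, in any dimension, with equal moments up to degree $K$. For every integer $L\ge\max\{3,K,M^{K+1}\}$, the measures $\widehat\alpha,\widehat\beta$ lie in the unit ball and*
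$$\mathcal{SW}^2(\widehat\alpha,\widehat\beta)\le C_K\frac{(\log L)^{K+1}}{L^K}.$$

Up to logarithms, the bound is the reciprocal of the number of grid points. It implies that the exponent in Theorem 3.1 is sharp, without any complexity assumption.

**Proposition 3.4.** *Fix $K\ge8$. For (M1) in dimension $K+1$ and infinitely many $n$, there is an $n$-point measure $\nu$ with rejected points for which $Q_x(\mu^{\rm inst})\ge n^{1-7/K}\,\mathrm{OPT}$.*

Both results are proved in Appendix D.

## 4 Reduction From Graph Coloring

Theorems 3.2 and 3.3 indicate what a reduction must deliver. On a positive instance, some accepted sample should match the factual moments up to a large degree $K$. On a negative instance, every accepted sample should already fail at degree $5$. The degree $5$ must not grow with $K$, since the ratio of the two degrees determines the exponent.

Let $G=(V,E)$ be a nonempty simple graph without isolated vertices, and put $m=|V|+|E|$ and $p=9m$. Deciding whether such a graph is 3-colorable is NP-complete (Garey et al., 1976). We write points of $\mathbb R^{1+p}$ as $(t,u)$.

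**Theorem 4.1.** *Fix $K\ge5$. From $G$ one can compute in polynomial time an integer $M\le m^{O_K(1)}$, an integer polynomial $P$ of degree $4$ on $\mathbb R^p$, a multiset $\alpha$ in $\mathbb Z^{1+p}$, and a multiset $\tau$ of $|\alpha|$ nonnegative integers. The numbers $1+p+K$, $|\alpha|$ and $\|P\|_1$, and the norms of all elements of $\alpha$ and $\tau$, are at most $M$. Moreover:*

1. $\sum_{(t,u)\in\alpha}tP(u)\le-1$.
2. *If $P(u)<0$, then rounding $u$ to a nearest point of $\{0,1\}^p$ gives an encoding of a proper 3-coloring of $G$.*
3. *If $G$ is 3-colorable, there is a multiset $\beta$ of $|\alpha|$ points of norm at most $M$ whose first coordinates form $\tau$ and whose moments up to degree $K$ equal those of $\alpha$.*

If $G$ is not 3-colorable, then $tP(u)$ is nonnegative on the accepted half-space, although its mean over $\alpha$ is negative.

The proof, in Appendix E, has three stages. First, a coloring is split into secret shares, so that its moments up to degree $4$ can be computed without knowing it. Second, a small amount of distant mass absorbs the unknown moments of degrees $5$ to $K$. These two stages produce a signed measure. Third, its negative weights are converted into rejected individuals.

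## 5 Approximation Threshold Analysis

Appending the grid of Theorem 3.3 to the sample of Theorem 4.1 gives the main result.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$ and one of (M1)–(M3). A deterministic polynomial-time algorithm maps $G$ to a DCE instance with $n\ge m$ factual points in the unit ball of $\mathbb R^d$, where $d\le n^\varepsilon$, such that:*

1. *If $G$ is 3-colorable, some $n$-point measure $\mu$ in the unit ball has*
$$Q_x(\mu)\le n^{-1+\varepsilon}\quad\text{and}\quad Q_y(\mu)=0.$$
2. *If any probability measure $\mu$ on $\mathbb R^d$ has*
$$Q_x(\mu)+Q_y(\mu)\le n^{-\varepsilon},$$
*then rescaling and rounding some point of its support gives a proper 3-coloring of $G$.*

*If $Q_x$ is computed with $\sigma_N$ in place of $\sigma$, for any $N\ge n^\varepsilon$, both statements hold together with probability at least $4/5$.*

**Corollary 5.2.** *Fix $\varepsilon,\eta\in(0,1)$ and one of (M1)–(M3). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does any of the following, even for factual samples in the unit ball with $d\le n^\varepsilon$.*

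1. *Approximate (1) within a factor $n^{1-\varepsilon}$.*
2. *Approximate (2) within a factor $n^{1-\varepsilon}$, or within an additive error $n^{-\varepsilon}$.*
3. *Given $U_x\ge\mathrm{OPT}$, return a finitely supported $\mu$ with $Q_x(\mu)\le n^{1-\varepsilon}U_x$ and $Q_y(\mu)\le n^{-\varepsilon}$.*

*Under the Exponential Time Hypothesis, the same holds with $d\le(\log n)^{1+\zeta}$ for any fixed $\zeta>0$.*

The proofs are in Appendix F. Parts 1 and 2 of the corollary apply both to estimating the value and to producing a solution. For (M1) and (M2), clipping takes linear time, so Theorem 3.1 matches part 1 up to a factor $n^{o(1)}$.

Part 2 of Theorem 5.1 covers arbitrary measures. It therefore does not help a solver to reweight points, add points, or leave the unit ball.

## 6 Conclusions

For a threshold classifier and the all-accepted target, the best polynomial-time approximation exponent for the squared sliced cost is $1$, unless $\mathrm P=\mathrm{NP}$. Coordinated edits can be almost $n$ times cheaper than instance-wise ones, but no efficient method improves the worst-case ratio of instance-wise CE by a fixed power of $n$. Better guarantees require assumptions on the factual sample, since a simple model is not enough. Appendix G discusses limitations and open problems.

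---

# Supplementary Materials

## A Related Work

The DCE problem and its weighted objective are due to You et al. (2025). Gu et al. (2026) give a solver for non-differentiable models. For a single instance, CE is tractable for perceptrons (Barceló et al., 2020), but hard to approximate for ReLU networks, additive trees and nearest-neighbor models (Artelt et al., 2025). It also becomes hard for perceptrons when a neural network decides which inputs are plausible (Amir et al., 2024). In these results the difficulty lies in a model. In ours the model is fixed and the difficulty lies in the data.

In optimal transport, Altschuler and Boix-Adserà (2022) prove that Wasserstein barycenters are NP-hard, and Tanguy et al. (2023) study the landscape of discrete sliced losses. Reconstructing a lattice set from three prescribed projections is NP-hard (Gardner et al., 1999). That is an exact problem for special directions, whereas ours averages over all directions or over random ones.

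The closest results to Theorem 3.1 compare sliced and unsliced distances. Dym et al. (2025) bound the distortion of the sampled sliced distance on $n$-point measures between $\Omega(\sqrt n)$ and $\widetilde O(n^2)$. Niles-Weed and Shkrob (2026) obtain distortion $O(n)$ when the optimal plan sends each point to a nearest atom. For squared costs, these upper bounds are of order $n^4$ and $n^2$. Theorem 3.1 controls only distances to a set, and loses $O(n\log^2n)$. Its proof uses the Fourier representation of the Gaussian kernel, as in Rahimi and Recht (2007).

Theorem 3.3 combines two known mechanisms. Moment-matched perturbations of a flat measure have a small sliced distance (Carlier et al., 2025). Lattices have polylogarithmic average half-space discrepancy (Beck and Chen, 1993; Chen and Travaglini, 2011). Niles-Weed and Shkrob (2026) use each mechanism in a separate example.

Hardness of moment consistency goes back at least to Pitowsky (1991). The first stage of Theorem 4.1 uses the color permutation of Goldreich et al. (1991), and secret sharing as in zero-knowledge proof checking (Kilian et al., 1997). The idea of proving hardness of consistency by simulating local marginals is from Broadbent and Grilo (2022). That distant mass changes high moments while barely changing low ones is a familiar feature of truncated moment problems.

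We know of no earlier inapproximability result for DCE, or for sliced Wasserstein projection onto the measures supported in a half-space.

## B Proof of Theorem 3.1: Instance-Wise Counterfactuals

*Proof.* Let $a_i=\operatorname{dist}(x'_i,A)$, ordered so that $a_1\ge\dots\ge a_n$. Coupling each point with its replacement gives
$$\mathcal{SW}^2(\mu^{\rm inst},\nu)\le\frac1{nd}\sum_ia_i^2.\tag{5}$$
Fix $k$ with $a_k>0$, put $w^2=a_k^2/(2\log 2n)$, and define
$$f(x)=\sum_{i\le k}e^{-\|x-x'_i\|^2/(2w^2)},\qquad \mathcal E=\sum_{j\le k}f(x'_j)\ge k.$$
Since $f\ge0$, we have $\int f\,\mathrm d\nu\ge\mathcal E/n$. On $A$ each summand is at most $1/(2n)$, so $\int f\,\mathrm d\mu\le\mathcal E/(2n)$.

Let $g$ be a standard Gaussian vector and put $\psi(g)=\sum_{i\le k}e^{-\mathrm i g\cdot x'_i/w}$. Then
$$\mathbb E|\psi(g)|^2=\mathcal E,\qquad f(x)=\mathbb E\,\mathrm{Re}\big(\psi(g)e^{\mathrm ig\cdot x/w}\big).$$
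For fixed $g$, the last integrand is a $|\psi(g)|/w$-Lipschitz function of $g\cdot x$. By homogeneity, $\mathbb E\,\mathcal W^2(g\sharp\mu,g\sharp\nu)=d\,\mathcal{SW}^2(\mu,\nu)$. The Cauchy–Schwarz inequality now gives
$$\frac{\mathcal E}{2n}\le\int f\,\mathrm d(\nu-\mu)\le\frac{\sqrt{\mathcal Ed}}{w}\,\mathcal{SW}(\mu,\nu).$$
Squaring and using $\mathcal E\ge k$ yields
$$ka_k^2\le8n^2d\log(2n)\,\mathcal{SW}^2(\mu,\nu),$$
which also holds when $a_k=0$. Divide by $k$, sum over $k$, and substitute into (5). Both $\sum_{k\le n}1/k$ and $\log 2n$ are at most $1+\log n$. ∎

## C Proof of Theorem 3.2: Moments of Low Degree

*Proof of part 1.* For a standard Gaussian $g$, the degree-$j$ Hermite component of $\langle T,g^{\otimes j}\rangle$ has squared norm $j!\,\|T\|_F^2$. Since $d\ge2$,
$$\mathbb E\|g\|^{2j}=\prod_{i=0}^{j-1}(d+2i)\le j!\,d^j.$$
The norm and direction of $g$ are independent, so $\int\langle T,\theta^{\otimes j}\rangle^2\,\mathrm d\sigma\ge d^{-j}\|T\|_F^2$.

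Let $\Sigma_j$ and $\widehat\Sigma_j$ be the means of the matrix $\theta^{\otimes j}(\theta^{\otimes j})^\top$ under $\sigma$ and $\sigma_N$. This matrix has Frobenius norm $1$, so $\mathbb E\|\widehat\Sigma_j-\Sigma_j\|_F^2\le1/N$. Inequality (4) can fail for $\sigma_N$ only if $\|\widehat\Sigma_j-\Sigma_j\|_F>\frac34d^{-j}$. By Markov's inequality this has probability at most $16d^{2j}/(9N)$. Sum over $j\le5$. ∎

*Proof of part 2.* Put $r=4\sqrt d>5$. Since $\theta\sharp\nu$ is supported in $[-1,1]$,
$$s^2\ge\iint(|\theta\cdot x|-1)_+^2\,\mathrm d\lambda(\theta)\,\mathrm d\mu(x).$$
If $\|x\|>r$, then (4) with $j=1$ gives $\|\theta\cdot x\|_{L^2(\lambda)}\ge2$. The inner integral is then at least $1$, by the triangle inequality. Hence $\mu(\|x\|>r)\le s^2\le s$.

For $1\le j\le5$, let
$$T_j=\int_{\|x\|\le r}x^{\otimes j}\,\mathrm d\mu-\int x^{\otimes j}\,\mathrm d\nu.$$
Consider the function that clips a real number to $[-r,r]$ and raises it to the power $j$. It is $jr^{j-1}$-Lipschitz and bounded by $r^j$. Integrating it against the two projections gives
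$$|\langle T_j,\theta^{\otimes j}\rangle|\le jr^{j-1}\,\mathcal W(\theta\sharp\mu,\theta\sharp\nu)+r^js.$$
The right side has $L^2(\lambda)$ norm at most $2r^js$. By (4),
$$\|T_j\|_F\le4d^{j/2}r^js\le4(4d)^5s.$$
The difference of the two integrals of a monomial of degree $j$ is an entry of $T_j$. Summing over the monomials of $q$ completes the proof. ∎

## D Proofs of Theorem 3.3 and Proposition 3.4: Hiding Higher Moments

*Proof of Theorem 3.3.* Write $\gamma=\gamma_{K,L}$. The rescaled measures lie in the unit ball because $M+\sqrt K L^2\le L^3$.

Two measures on $[-1,1]$ with distribution functions $F,F'$ satisfy
$$\mathcal W^2\le2\int|F-F'|\le4\|F-F'\|_\infty.$$
The last quantity is unchanged when both measures are dilated. Let $g=(g',g'')$ be standard Gaussian, with $g''\in\mathbb R^K$. Let $F_g,F'_g$ be the distribution functions of $g\sharp(\alpha\otimes\gamma)$ and $g\sharp(\beta\otimes\gamma)$. Then
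$$\mathcal{SW}^2(\widehat\alpha,\widehat\beta)\le4\,\mathbb E\|F_g-F'_g\|_\infty.\tag{6}$$
We bound the right side by a smoothing argument of Esseen type.

**Smoothing.** Let $\delta=L^{-3K}$, and let $c(g)$ be the largest mass that $g''\sharp\gamma$ gives to a closed interval of length $\delta$. For distinct grid points $z,z'$, the variable $g''\cdot(z-z')$ is Gaussian with variance at least $1$. It lies in $[-\delta,\delta]$ with probability at most $\delta$. A union bound gives
$$\mathbb E\,c(g)\le L^{-K}+L^{2K}\delta=2L^{-K}.$$

Both projected measures are mixtures of translates of $g''\sharp\gamma$. Convolving either with the uniform law on $[0,\delta]$ therefore changes its distribution function by at most $c(g)$. The difference of the smoothed distribution functions is continuous and compactly supported. Fourier inversion gives
$$\|F_g-F'_g\|_\infty\le2c(g)+\frac1\pi\int_0^\infty|\varphi_\alpha-\varphi_\beta|(\omega g')\prod_{j=1}^K|D(\omega Lg''_j)|\,\min\Big\{1,\frac2{\delta\omega}\Big\}\frac{\mathrm d\omega}\omega.\tag{7}$$
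Here $\varphi$ denotes a characteristic function and $D(y)=\frac1L\sum_{l=0}^{L-1}e^{\mathrm ily}$.

**Low frequencies.** The moments agree up to degree $K$. Taylor's theorem and the bound $\mathbb E|g_1|^{K+1}\le(K+1)!$ give
$$\mathbb E|\varphi_\alpha-\varphi_\beta|(\omega g')\le2(\omega M)^{K+1}.$$
Since $|D|\le1$, the expected integral over $\omega\le1/L$ is at most $\frac2{K+1}(M/L)^{K+1}\le L^{-K}$.

**High frequencies.** For $\omega\ge1/L$, the Gaussian $\omega Lg''_j$ has variance at least $1$. By unimodality, its reduction modulo $2\pi$ has density at most $2/\sqrt{2\pi}+1/(2\pi)<1$. On $[-\pi,\pi]$ we have $|D(y)|\le\min\{1,\pi/(L|y|)\}$. Hence
$$\mathbb E|D(\omega Lg''_j)|\le\frac{2\pi(1+\log L)}L\le\frac{13\log L}L.$$
The $K$ factors are independent, $|\varphi_\alpha-\varphi_\beta|\le2$, and
$$\int_{1/L}^\infty\min\Big\{1,\frac2{\delta\omega}\Big\}\frac{\mathrm d\omega}\omega=1+\log\frac{2L}\delta\le(3K+3)\log L.$$
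So the expected integral over $\omega\ge1/L$ is at most $(6K+6)13^K(\log L)^{K+1}L^{-K}$. Substituting the three estimates into (7) and (6) proves the theorem. ∎

*Proof of Proposition 3.4.* With $0\le i\le K+1$, let
$$\alpha=2^{-K}\sum_{i\text{ even}}\binom{K+1}i\delta_{i-1},\qquad\beta=2^{-K}\sum_{i\text{ odd}}\binom{K+1}i\delta_{i-1}.$$
Their difference is a finite difference of order $K+1$, so their moments agree up to degree $K$. Both $\nu=\widehat\alpha$ and $\widehat\beta$ are $n$-point measures with $n=(2L)^K$, and every point of $\widehat\beta$ is accepted. For large $L$, Theorem 3.3 gives $\mathrm{OPT}\le C_K(\log L)^{K+1}L^{-K}$.

Clipping shifts the mean of $\nu$ by $2^{-K}L^{-3}$. Since $\mathcal W$ is at least the difference of the means,
$$Q_x(\mu^{\rm inst})\ge\frac{4^{-K}L^{-6}}{K+1}.$$
For large $L$, this is at least $(2L)^{K-7}\,\mathrm{OPT}=n^{1-7/K}\,\mathrm{OPT}$. ∎

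## E Proof of Theorem 4.1: The Reduction

All measures in this appendix are finitely supported and have integer weights, possibly negative. Nonnegative ones are identified with multisets. We write $Z(f)=\int f\,\mathrm dZ$, and $Z=Z^+-Z^-$ for the decomposition into positive and negative parts. We write $Z\equiv_kZ'$ if $Z(f)=Z'(f)$ for all polynomials $f$ of degree at most $k$.

### E.1 The polynomial $P$

Order the vertices. Extend any $c\in\mathbb F_3^V$ to edges by $c(e)=c(i)-c(j)$ for $e=ij$ with $i<j$. Introduce $3m$ variables $h_{s,w}\in\mathbb F_3$, for $s\in\{1,2,3\}$ and $w\in V\cup E$. For each edge $e=ij$ with $i<j$, impose four constraints, each on three variables:
$$h_{s,e}=h_{s,i}-h_{s,j}\quad(s=1,2,3),\qquad h_{1,e}+h_{2,e}+h_{3,e}\ne0.$$
Any solution gives the proper coloring $i\mapsto h_{1,i}+h_{2,i}+h_{3,i}$.

Encode each variable by its three indicators $u_{s,w,a}=\mathbf 1[h_{s,w}=a]$, which gives a vector in $\{0,1\}^p$. Let $P_0(u)$ be the sum of the following terms:

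- $(\sum_au_{s,w,a}-1)^2$, for each variable;
- the product of the three corresponding indicators, for each constraint and each triple of values that violates it.

Then $P_0$ has degree $3$ and $\|P_0\|_1\le48m+108m\triangleq B$. On $\{0,1\}^p$ it takes nonnegative integer values, and it vanishes exactly at encodings of solutions. Define
$$P(u)=2P_0(u)-1+(36B)^2\sum_{i=1}^pu_i^2(1-u_i)^2.$$

To prove part 2, let $\bar u\in\{0,1\}^p$ be nearest to $u$, and put $\delta=\|u-\bar u\|_\infty$. A coordinate attaining $\delta$ satisfies
$$|u_i(1-u_i)|\ge\delta\max\{\delta,\tfrac12\}\ge\delta(1+\delta)/3.$$
Also $|P_0(u)-P_0(\bar u)|\le3B\delta(1+\delta)^2$. If $\bar u$ does not encode a solution, then $P_0(\bar u)\ge1$, and therefore
$$P(u)\ge1+6B\delta(1+\delta)^2(24B\delta-1).$$
When $24B\delta\ge1$, this is at least $1$. Otherwise $\delta<1$, and it is at least $1-24B\delta>0$. This proves part 2.

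### E.2 Matching moments up to degree 4

Let $\Omega$ be a multiset in $\mathbb F_3^V$ whose restriction to any set of at most eight vertices is uniform. The standard construction has $|\Omega|\le(3|V|)^8$. It evaluates all polynomials of degree at most $7$ at $|V|$ distinct points of the smallest sufficiently large field of characteristic $3$, and then applies a fixed linear surjection onto $\mathbb F_3$.

For $c\in\mathbb F_3^V$, let $\mathrm{Sh}(c)$ be the multiset of encodings of
$$(h_1,h_2,h_3)=(\xi,\ \xi',\ c-\xi-\xi'),\qquad\xi,\xi'\in\Omega,$$
where each share is extended to edges. Extend $\mathrm{Sh}$ linearly to signed measures on $\mathbb F_3^V$. At every point of $\mathrm{Sh}(c)$,
$$P=2\,\#\{e\in E:c(e)=0\}-1.\tag{8}$$

**Lemma E.1.** *For each monomial $f$ of degree at most $4$, there is an edge such that $\mathrm{Sh}(c)(f)$ depends only on the colors of its endpoints.*

*Proof.* The monomial reads at most four variables, which involve at most eight vertices. We may therefore average over fully uniform $\xi,\xi'$. Then any two of the three shares are independent and uniform, whatever $c$ is.

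Some share $s$ contains at most one of the variables read. If it contains none, the average does not depend on $c$. If it contains $h_{s,w}$, that variable equals $c(w)$ minus the other two shares at $w$. The average then depends only on $c(w)$, and $w$ is an edge or an endpoint of one. ∎

Let $\mathbf e_i$ be the coordinate vectors of $\mathbb F_3^V$. Define measures of total mass $6$ by
$$C_0=6\delta_0,\qquad C_i=2\sum_{a\in\mathbb F_3}\delta_{a\mathbf e_i},\qquad C_{ij}=\sum_{a\ne a'}\delta_{a\mathbf e_i+a'\mathbf e_j},$$
and put
$$\Gamma=C_0+\sum_{i\in V}(C_i-C_0)+\sum_{ij\in E}(C_{ij}-C_i-C_j+C_0).$$
Take the marginal of $\Gamma$ on the endpoints of an edge $ij$. Every bracket that involves a vertex outside $\{i,j\}$ has marginal zero. The remaining terms sum to $C_{ij}$. So the marginal is the counting measure on the six pairs of distinct colors.

Set $\Lambda=\mathrm{Sh}(\Gamma)$, which is computable from $G$. The total mass of $\Gamma$ is $6$, and each event $\{c(e)=0\}$ has mass $0$. By (8), for every graph,
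$$\Lambda(1)=6|\Omega|^2,\qquad\Lambda(P)=-6|\Omega|^2\le-1.\tag{9}$$

If $c$ is a proper coloring, let $\Xi=\mathrm{Sh}(\sum_\pi\delta_{\pi\circ c})\ge0$, where $\pi$ ranges over the six permutations of the colors. The measure $\sum_\pi\delta_{\pi\circ c}$ has the same edge marginals as $\Gamma$. Lemma E.1 gives
$$\Xi\equiv_4\Lambda.\tag{10}$$
The total variation of $\Xi-\Lambda$ is at most $v_0\triangleq36m|\Omega|^2$.

### E.3 Matching moments up to degree $K$

Let $\Delta=\{a\in\mathbb Z_{\ge0}^p:\sum_ia_i\le K\}$, so that $|\Delta|\le(p+K)^K$. The next lemma holds for any $p\ge1$.

**Lemma E.2.** *Let $Z$ be supported on $\{-1,0,1\}^p$, with total variation at most $v$, and suppose that $Z\equiv_k0$ for some $k<K$. For every integer $R\ge1$, there is a measure $Z_R$ on $R\Delta$ with $Z_R\equiv_KK!R^KZ$. Its weights are integers of absolute value at most $K!(p+K)^KvR^{K-k-1}$.*

*Proof.* For $a\in\Delta$, put $a_0=K-\sum_{i=1}^pa_i$ and
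$$\ell_a(u)=\binom{K-\sum_iu_i}{a_0}\prod_{i=1}^p\binom{u_i}{a_i}.$$
These polynomials have degree $K$ and satisfy $\ell_a(a')=\mathbf 1[a=a']$ on $\Delta$. Their number equals the dimension of the space of polynomials of degree at most $K$. Hence every such polynomial satisfies $f(u)=\sum_af(Ra)\ell_a(u/R)$. Giving the point $Ra$ the weight
$$K!R^K\int\ell_a(u/R)\,\mathrm dZ(u)$$
therefore yields the required moments.

The polynomial $K!\ell_a$ is a multinomial coefficient times a product of $K$ integer affine forms, each with $\|\cdot\|_1\le p+K$. It thus has integer coefficients and $\|K!\ell_a\|_1\le K!(p+K)^K$. A monomial of degree $j$ contributes its coefficient, times $R^{K-j}$, times an integer of absolute value at most $v$. That integer is zero when $j\le k$. ∎

Let $U$ be the counting measure on $R\Delta$, where
$$R=1+(p+K)^{2K}v_0K^4\|P\|_1,\qquad H=K!(p+K)^Kv_0R^{K-5}.$$
Define
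$$\Lambda_1=K!R^K\Lambda+HU.$$
On $R\Delta$ we have $|P|\le\|P\|_1(KR)^4$. By (9), $\Lambda_1(1)>0$ and
$$\Lambda_1(P)\le-K!R^K+K!R^{K-1}(R-1)\le-1.\tag{11}$$
If $G$ is 3-colorable, (10) lets us apply Lemma E.2 to $Z=\Xi-\Lambda$ with $k=4$. The weights of $Z_R$ are at most $H$ in absolute value, so
$$\Xi_1\triangleq K!R^K\Xi+HU-Z_R\ge0,\qquad\Xi_1\equiv_K\Lambda_1.\tag{12}$$

### E.4 From negative weights to rejected points

Put
$$S=1+4K^2(K+1)^K|\Lambda_1^-(P)|,\qquad J=K!S^K.$$
Apply Lemma E.2 in dimension one to $Y=\delta_1+\delta_{-1}-2\delta_0$, with $k=1$, $v=4$ and scale $S$. It gives a measure $Y_S\equiv_KJY$ on $\{0,S,\dots,KS\}$. Define the nonnegative measures
$$\kappa=J\delta_{-1}+Y_S^-,\qquad\kappa'=2J\delta_0+Y_S^+.$$
Then $\kappa'$ is supported on $[0,\infty)$, and
$$\kappa'\equiv_K\kappa+J\delta_1,\qquad0\le\kappa'(t)\le4K^2(K+1)^KJ/S.\tag{13}$$
The last bound sums the weight bound of the lemma over the $K$ nonzero nodes, each of which is at most $KS$.

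The reduction outputs
$$\alpha=J\delta_1\otimes\Lambda_1^++\kappa\otimes\Lambda_1^-,\qquad\tau=J\Lambda_1(1)\,\delta_1+\Lambda_1^-(1)\,\kappa'.$$
Both are nonnegative. They have the same mass because $\kappa'(1)=\kappa(1)+J$.

Since $\kappa(t)=\kappa'(t)-J$, inequalities (11) and (13) give
$$\alpha(tP)=J\Lambda_1(P)+\kappa'(t)\Lambda_1^-(P)\le-J+J\,\frac{S-1}S\le-1.$$
This proves part 1.

If $G$ is 3-colorable, let
$$\beta=J\delta_1\otimes\Xi_1+\kappa'\otimes\Lambda_1^-.$$
This measure is nonnegative, and its first marginal is $\tau$ because $\Xi_1(1)=\Lambda_1(1)$. By (12) and (13),
$$\beta-\alpha=J\delta_1\otimes(\Xi_1-\Lambda_1)+(\kappa'-\kappa-J\delta_1)\otimes\Lambda_1^-\equiv_K0.$$

It remains to bound the sizes. For fixed $K$, the numbers $\|P\|_1,v_0,R,H,S,J$ are polynomial in $m$, and so are the total variations of all the measures above. The objects $P$, $\alpha$ and $\tau$ are computed without a coloring. Every point of $\alpha$ or $\beta$ has $|t|\le KS$ and $u\in\{0,1\}^p\cup R\Delta$. Hence $M=|\alpha|+\|P\|_1+1+p+K(R+S)$ bounds all the quantities in the statement. This proves part 3 and completes the proof. ∎

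## F Proofs of Theorem 5.1 and Corollary 5.2: Inapproximability

*Proof of Theorem 5.1.* Apply Theorem 4.1 with $K=\lceil76/\varepsilon\rceil$, and normalize $\alpha$, $\beta$ and $\tau$ to probability measures. Choose an integer $L\ge M^{K+1}$ with $10C_K(\log L)^{K+1}\le L$. Every sufficiently large $L$ works, and the least one is polynomial in $m$.

The factual measure is $\nu=\widehat\alpha$. It has $n=|\alpha|L^K$ points in dimension $d=1+p+K$, where $|\alpha|$ is the size of the original multiset. For (M3), let $y^*$ be the image of $\tau$ under division by $L^3$. Since $4\le d\le M$ and $K\ge76$,
$$L^K\le n\le L^{K+1},\qquad n^\varepsilon\ge L^{76},\qquad4(4d)^5\le L.\tag{14}$$
In particular, $m\le d\le n^\varepsilon$.

**Part 1.** If $G$ is 3-colorable, take $\mu=\widehat\beta$. It is an $n$-point measure in the unit ball, and $Q_y(\mu)=0$ in each model. By Theorem 3.3 and (14),
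$$10\,Q_x(\mu)\le L^{1-K}\le L^2/n\le n^{-1+\varepsilon}.\tag{15}$$

**Part 2.** We prove this for any nondegenerate $\lambda$. Write $x=(t,u,z)$, where $z$ holds the grid coordinates, and define
$$q(x)=L^3t\,P(L^3u).$$
This polynomial has degree $5$, vanishes at the origin, and has $\|q\|_1\le L^{15}M\le L^{16}$. By part 1 of Theorem 4.1, $\int q\,\mathrm d\nu\le-1/M\le-1/L$.

Suppose that $Q_x(\mu)+Q_y(\mu)\le n^{-\varepsilon}\le L^{-76}$, and put $r=4\sqrt d$. Theorem 3.2 and (14) give
$$\int_{\|x\|\le r}q\,\mathrm d\mu\le-L^{-1}+L^{17}L^{-38}<-L^{-2}.\tag{16}$$

Assume for contradiction that $P(L^3u)\ge0$ throughout the support of $\mu$. At each support point with $\|x\|\le r$, we have $t_-\le r\min\{1,t_-\}$. Since $r^5\le L$,
$$q(x)\ge-\|q\|_1r^4\,t_-\ge-L^{17}\min\{1,t_-\}.$$
By Jensen's inequality and (3),
$$\int_{\|x\|\le r}q\,\mathrm d\mu\ge-L^{17}Q_y(\mu)^{1/4}\ge-L^{-2}.$$
This contradicts (16). So some support point has $P(L^3u)<0$, and part 2 of Theorem 4.1 gives a proper coloring.

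**Random directions.** Let $N\ge n^\varepsilon\ge L^{76}$. By Theorem 3.2, $\sigma_N$ is nondegenerate with probability at least $9/10$, and then part 2 holds for all $\mu$ simultaneously. The measure $\widehat\beta$ does not depend on the directions, so its Monte Carlo cost has mean $Q_x(\widehat\beta)$. By (15) and Markov's inequality, part 1 holds with probability at least $9/10$. A union bound completes the proof. ∎

*Proof of Corollary 5.2.* Apply Theorem 5.1 with $\varepsilon'=\varepsilon/3$. For part 3, take a rational $U_x$ between $n^{-1+\varepsilon'}$ and $2n^{-1+\varepsilon'}$.

If $G$ is 3-colorable, each of the hypothetical algorithms returns a measure with
$$Q_x+Q_y\le C\,n^{-2\varepsilon'},$$
where $C$ depends only on $\eta$. For all sufficiently large graphs this is below $n^{-\varepsilon'}$. Rescaling and rounding each returned point, and checking the result, then finds a proper coloring. If $G$ is not 3-colorable, the check never succeeds. We have thus decided 3-colorability in polynomial time.

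An estimate of the value also suffices. On graphs that are not 3-colorable, both (1) and (2) are at least $\min\{\eta,1-\eta\}\,n^{-\varepsilon'}$. On 3-colorable graphs, both are at most $n^{-1+\varepsilon'}$.

For the last statement, also require $\log_2L\ge d^{1/(1+\zeta)}$. Then $d\le(\log n)^{1+\zeta}$. Since $d=9m+K+1$, we can still take $n=2^{o(m)}$. A polynomial-time algorithm would therefore decide 3-colorability in time $2^{o(|V|+|E|)}$. The Exponential Time Hypothesis excludes this (Impagliazzo et al., 2001). ∎

## G Limitations and Open Problems

**Scope.** The results concern the empirical transport costs. We make no claim about the trimmed confidence limits that You et al. (2025) use to accept a solution. The hard instances are very large worst-case samples, and they contain both accepted and rejected individuals. They do not contradict good performance on benchmark data.

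**General Targets.** The matching upper bound is proved for problem (1) with a constant target and uniform slicing. For (M3), for the weighted problem (2), and for finitely many directions, we prove only the lower bound.

**Low Dimension.** Under the Exponential Time Hypothesis, the hardness holds in dimension $(\log n)^{1+\zeta}$. Proposition 3.4 shows that coordination can bring large gains even in fixed dimension. Whether a polynomial-time algorithm can secure those gains in fixed or logarithmic dimension remains open.
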